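\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Jb}{\mathbf{J}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Ch}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Oc}{\mathcal{O}}

\title{\bf The Exact Linear Rate of Distributed Nash Equilibrium Seeking in Strongly Monotone $C^2$ Games\\ over Time-Varying Digital Channels}
\author{Claude}
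\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the optimal linear rate of distributed Nash equilibrium (NE) seeking when the topology and the bit rates of the network change arbitrarily with time. The games have $C^2$ costs, actions of dimension $d$, and a strongly monotone Lipschitz pseudo-gradient. The channels are error-free, their rates are bounded, and each sender learns how many of its bits were delivered. To every rate sequence we associate a number $R$, obtained by computing a normalized minimum cut in each time window and then averaging. One deterministic algorithm, with no advance knowledge of the sequence, has error at most $2^{-(R/d-o(1))t}$ after $t$ rounds on every sequence. Conversely, if the class permits any condition number above one, no algorithm guarantees a larger exponent, even if it is randomized, knows the future rates, and only needs one agent's action to converge. Average bit rates do not determine the exponent: two sequences of connected one-bit networks on $n$ agents can have the same averages and exponents that differ by a factor of order $n$. For rates driven by a finite irreducible Markov chain, the same algorithm attains the optimal exponent of every moment of the estimation error.
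\end{abstract}

\section{Introduction}

In a network game, each agent knows its own cost function, but the value of that cost depends on the actions of everyone. Distributed Nash equilibrium (NE) seeking algorithms let the agents reconstruct the missing information by talking to their neighbors. With real-valued messages, convergent algorithms are known on fixed graphs \cite{GP}. Linear convergence is also known on time-varying graphs \cite{BG} and under denial-of-service attacks \cite{FH}.

A digital channel carries only finitely many bits per round. Quantized gradient play with all-to-all communication is analyzed in \cite{NNA}, and compressed NE seeking on fixed digraphs in \cite{CWY}. Chen, Ma, Liang and Li \cite{CML} prove that any positive bandwidth permits exponential convergence in continuous time on a fixed graph. They leave open the least bandwidth needed for a prescribed rate. Our starting point is the theorem of Ren, Jiang, Wang, Liu and Ding \cite{Ren}. For $n$ agents with $d$-dimensional actions, $C^2$ costs and a strongly monotone Lipschitz pseudo-gradient, it gives linear convergence on a fixed connected undirected graph with $\log_2\Oc(nd)$ bits per transmission. That paper names the quantitative relation between bits and convergence rate as a topic for further work.

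The convergence theorems of \cite{CWY,CML,Ren} are sufficient conditions, and they concern a network that never changes. When links switch or lose packets, one might expect the average bit rates to decide how fast the agents can converge. This turns out to be false. An agent cannot compute later digits of its equilibrium action before it has learned earlier digits of the other actions, so capacity that arrives at the wrong time is lost.

This paper measures that loss exactly, for the games of \cite{Ren} and error-free channels with bounded, acknowledged rates. There are three contributions.
\begin{itemize}
\item We define the \emph{sustained cut rate} $R$ of an arbitrary rate sequence, and give one deterministic algorithm with convergence exponent at least $R/d$ on every sequence (Theorem~\ref{thm:upper}). On the networks of \cite{Ren}, one bit per transmission already gives an exponent of at least $1/((n-1)d)$.
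\item We prove that $R/d$ is optimal for every sequence, as soon as the Lipschitz constant of the class exceeds its monotonicity constant (Theorem~\ref{thm:lower}). Counting the bits that cross a cut overestimates this exponent by a factor that can be of order $n$, even if the graph is connected in every round.
\item For finite irreducible Markov rates, the same algorithm has the optimal exponent for every moment of the error, including the mean square (Theorem~\ref{thm:moment}).
\end{itemize}

Several ingredients come from earlier work. Quantized Newton steps are used in \cite{ADA} to remove the condition number from the rate. Counting bounds for optimization appear in \cite{TL,LKH}. Our message exchange is linear network coding \cite{ACLY,Ho}, whose optimality in packet networks is studied in \cite{HKM}. We analyze it by Haeupler's projection method \cite{Hae} and derandomize it over a large field as in \cite{HK}. The converse builds on the pointer-chasing method of Nisan and Wigderson \cite{NW} and on nested hard instances in the style of \cite{NY}. Obstructing different links in turn is an idea used in \cite{HS}. The moment formula is a network counterpart of the data-rate theorems \cite{MFDN,MCF}. The main new step is Lemma~\ref{lem:depth}, which charges each time window its own minimum cut, with the exact leading constant, over an unbounded number of windows.

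\medskip\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean or induced norm and $\|\cdot\|_\infty$ for the maximum norm of a vector. The vectors $\mathbf e_l$ form the standard basis. Intervals of time consist of integers. Rounding every entry of $y$ toward zero to a multiple of $\delta$ gives $[y]_\delta$. Expectation is $\Ex$, total variation distance is $\TV$, and $y_+=\max\{y,0\}$.

\section{Problem Formulation}

\subsection{Game Model}

The agents form the set $\V=\{1,\dots,n\}$ with $n\ge2$. Agent $i$ chooses $\xb_i\in\R^d$ and has a private cost $f_i:\R^N\to\R$, where $N=nd$. An NE is a profile at which each $\xb_i$ minimizes $f_i$ given the other actions. The pseudo-gradient $\Hb:\R^N\to\R^N$ has blocks $\Hb_i=\partial f_i/\partial\xb_i$.

\begin{assumption}\label{ass:game}
Every $f_i$ is $C^2$. For known constants $0<\mu\le L$ and all $\xb,\xb'$,
\[
(\xb-\xb')^\top(\Hb(\xb)-\Hb(\xb'))\ge\mu\|\xb-\xb'\|^2,\qquad
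\|\Hb(\xb)-\Hb(\xb')\|\le L\|\xb-\xb'\|.
\]
\end{assumption}

Let $\mathfrak G(\mu,L)$ be the class of these games. Each has a unique NE $\xb^\ast$, which is the zero of $\Hb$. This is the class of \cite{Ren}, whose additional Lipschitz condition on the extended gradient follows from Assumption~\ref{ass:game}.

\subsection{Distributed Nash Equilibrium Seeking}

There is a finite set $\Ch$ of channels. Each has one sender and a nonempty set of receivers. In round $t=1,2,\dots$, the sender of channel $e$ offers a word of $\bar m$ bits. The first $m_e(t)$ of them reach all receivers of $e$ without error.

\begin{assumption}\label{ass:ch}
The rates satisfy $m_e(t)\in\{0,1,\dots,\bar m\}$. The sender and the receivers of $e$ learn $m_e(t)$ by the end of round $t$.
\end{assumption}

No connectivity, symmetry or statistical regularity is assumed. The setting of \cite{Ren} has one channel from each agent to its neighborhood, with a constant rate, and Assumption~\ref{ass:ch} is then automatic. Point-to-point links with acknowledged packet losses are another instance. So is broadcasting on a switching digraph, if each agent knows its current out-neighbors before it transmits. In that case we use one channel for each possible neighborhood.

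In a \emph{distributed algorithm}, the words offered by agent $i$ and its estimate $\xb^i(t)\in\R^N$ are Borel functions of $f_i$ and of the bits it has received so far. Its action $\xb_i(t)$ is the $i$th block of $\xb^i(t)$. In the converse results, these functions may also depend on the whole rate sequence and on an independent random seed shared by all agents.

\subsection{Problem of Interest}

Put $\err(t)=\max_i\|\xb^i(t)-\xb^\ast\|$. The \emph{convergence exponent} of a run is
\[
\liminf_{t\to\infty}-\frac1t\log_2\err(t),
\]
and convergence is linear if the exponent is positive. Given a rate sequence, what is the largest exponent that can be guaranteed for every game in $\mathfrak G(\mu,L)$? Can it be attained without knowing the sequence?

\section{Communication over Time-Varying Channels}

Throughout, $S$ ranges over the nonempty proper subsets of $\V$. A channel \emph{leaves} $S$ if its sender is in $S$ and at least one of its receivers is not. For a time interval $I$, let
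\[
C_S(I)=\sum_{t\in I}\ \sum_{e\text{ leaves }S}m_e(t),\qquad
\varphi(I)=\min_S\frac{C_S(I)}{|S|}.
\]

\begin{definition}
The windows of length $w$ are the intervals $W_j=((j-1)w,jw]$. The {\bf sustained cut rate} of a rate sequence is
\[
R=\sup_{w\ge1}\ \liminf_{t\to\infty}\frac{\Phi_w(t)}t,
\qquad\text{where}\quad \Phi_w(t)=\sum_{1\le j\le t/w}\varphi(W_j).
\]
\end{definition}

Each window may have a different minimizing set. Hence $\Phi_w(t)\le\varphi((0,t])$, and the gap can be large.

Our algorithm communicates through a series of \emph{exchanges}. In exchange $q$, every agent has a message of $B_q$ bits that all agents must learn. The messages may depend on the earlier exchanges, and those exchanges determine $B_q$.

An exchange uses an integer $\kappa$, a field $\F$ with $2^b$ elements, and invertible matrices $\Theta_{e,j}\in\F^{j\times j}$ for $e\in\Ch$ and $1\le j\le n\kappa$. Each message is padded and cut into $\kappa$ blocks, each consisting of $\lceil B_q/(\kappa b)\rceil$ field elements. A \emph{combination} is a coefficient vector in $\F^{n\kappa}$ together with the corresponding linear combination of all $n\kappa$ blocks. The agents obey three rules.
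\begin{enumerate}
\item[(C1)] Each agent keeps a list of combinations, initially its own $\kappa$ blocks. It appends a received combination if the coefficient vector is linearly independent of those already listed. It has \emph{decoded} the exchange when its list has length $n\kappa$.
\item[(C2)] A channel carries one packet at a time, over as many rounds as necessary. If $e$ is free at the start of a round, its sender launches a packet. When the sender's list has length $j$, the packet combines the list according to the first row of $\Theta_{e,j}$ not yet used in this exchange. If all rows have been used, the packet is \emph{void} and carries the zero combination.
\item[(C3)] Every packet starts with its exchange number modulo $3$ and the set of agents that its sender knows to have decoded that exchange. An agent passes from exchange $q$ to $q+1$ when it knows that everyone has decoded exchange $q$, or when it receives a packet of exchange $q+1$. In the latter case it then processes that packet. Packets of earlier exchanges are discarded.
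\end{enumerate}

Nobody enters exchange $q+1$ before everyone has decoded exchange $q$. The exchange numbers of the agents therefore differ by at most one at any time. A receiver knows when a packet was launched, so the tag modulo $3$ identifies its exchange. The receiver has decoded all exchanges before that one, so it also knows the packet's length.

For nonzero $u\in\F^{n\kappa}$, let $\operatorname{supp}(u)$ be the set of agents whose $\kappa$ coordinates of $u$ are not all zero. An agent is \emph{$u$-informed} if its list contains a coefficient vector $y$ with $y^\top u\ne0$. A \emph{$u$-failure} is a nonvoid packet, launched by a $u$-informed agent, whose coefficient vector $y$ satisfies $y^\top u=0$.

\begin{lemma}\label{lem:code}
For every $\kappa$ there are $b=b(\kappa)$ and invertible matrices $\Theta_{e,j}$ with the following property. Whatever the timing of the packets, an exchange contains at most $\kappa|\operatorname{supp}(u)|$ $u$-failures, for every $u\ne0$.
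\end{lemma}

Fix these matrices. An exchange of size $B$ uses the largest $\kappa$ with $\kappa^3b(\kappa)\le B$, or $\kappa=1$ if there is none.

\begin{lemma}\label{lem:exchange}
Let Assumption~\ref{ass:ch} hold. For every $w\ge1$ and $\xi>0$ there is a constant $C$, depending only on $w,\xi,n,|\Ch|,\bar m$ and the fixed codes, with the following property. If exactly $\nu$ exchanges have been decoded by all agents after round $t$, then
\[
\Phi_w(t)\le\sum_{q=1}^{\nu+2}\bigl((1+\xi)B_q+C\bigr).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:exchange}.

\section{Main Results}

By Lemma~\ref{lem:exchange}, it remains to gain one binary digit of accuracy for every $d+o(1)$ bits contributed by each agent. Algorithm~\ref{alg} does so with quantized Newton steps whose precision $k$ is adjusted by trial. Set
\[
A=L\sqrt N/\mu,\qquad \varepsilon=1/(8A),
\]
and fix an integer $n_0\ge1$ with $(1-\mu^2/L^2)^{n_0/2}\le1/(4A)$. To exchange a vector or a matrix means that each agent contributes its own $d$ rows. The operation $\mathrm{Test}(\zb,r)$ is a one-bit exchange in which agent $i$ reports whether $\|\Hb_i(\zb)\|_\infty\le r$. It succeeds if all reports are positive.

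\begin{algorithm}[ht]
\caption{NE seeking by coded exchanges and Newton steps of adaptive precision}
\label{alg}
{\bf Initialization:} Set $\zb=\xb^i=\mathbf 0$, $r=1$ and $k=1$. Double $r$ until $\mathrm{Test}(\zb,r)$ succeeds.

{\bf Each agent $i$ repeats the following cycle.}
\begin{enumerate}
\item Do the following $n_0$ times: exchange $\hat\Hb=[\Hb(\zb)]_{\varepsilon r}$ and set $\zb\leftarrow\zb-(\mu/L^2)\hat\Hb$. Afterwards set $r\leftarrow r/2$.
\item Exchange the matrix $\Jb$ whose $l$th column is $[(\Hb(\zb+r\mathbf e_l)-\Hb(\zb))/r]_{\mu\varepsilon2^{-k}/N}$.
\item If $\Jb$ is invertible, do the following up to $k$ times, stopping at the first failed test. Exchange $\hat\Hb=[\Hb(\zb)]_{\varepsilon2^{-k}r}$ and put $\zb'=\zb-\Jb^{-1}\hat\Hb$. If $\mathrm{Test}(\zb',2^{-k}r)$ succeeds, set $(\zb,r)\leftarrow(\zb',2^{-k}r)$.
\item If $k$ tests succeeded, set $k\leftarrow k+1$. Otherwise set $k\leftarrow\max\{1,k-1\}$. Set $\xb^i\leftarrow\zb$.
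\end{enumerate}
\end{algorithm}

All agents compute the same sequence of values $(\zb,r,k)$, though at different times. They evaluate only their own gradients and need no bound on $\xb^\ast$.

\subsection{Convergence Analysis for Arbitrary Bit Rates}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:game} and~\ref{ass:ch} hold. For every $w\ge1$ and $\xi\in(0,1)$ there is a constant $C$, which may depend on the game but not on the rate sequence, such that Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:path}
\err(t)\le C\,2^{-(1-\xi)\Phi_w(t)/d}\qquad\text{for all }t.
\end{equation}
In particular, its convergence exponent is at least $R/d$ on every rate sequence.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The algorithm uses neither $w$ nor $\xi$, so it satisfies \eqref{eq:path} for all window lengths at once.

\subsection{Optimality for Every Rate Sequence}

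\begin{theorem}\label{thm:lower}
Let $0<\mu<L$, and fix any rate sequence bounded by $\bar m$. For every distributed algorithm, possibly randomized and designed for that sequence, there is a game in $\mathfrak G(\mu,L)$ on which, almost surely,
\[
\liminf_{t\to\infty}-\frac1t\log_2\|\xb_i(t)-\xb_i^\ast\|\le\frac Rd\qquad\text{for every }i\in\V.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The optimal exponent is thus exactly $R/d$. It does not increase if the agents give up estimating the whole profile. We also obtain the exact replacement for the connectivity assumption of \cite{Ren}.

\begin{corollary}
Let $\mu<L$ and let Assumption~\ref{ass:ch} hold. Some algorithm converges linearly on every game in $\mathfrak G(\mu,L)$ if and only if the following holds for some $w$: the windows of length $w$ whose active channels jointly form a strongly connected digraph have positive lower density.
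\end{corollary}

Indeed, $1/(n-1)\le\varphi(W_j)\le|\Ch|\bar mw$ for such windows, and $\varphi(W_j)=0$ for the others.

\subsection{Exact Moment Exponents for Random Bit Rates}

Suppose that the rates in round $t$ are functions of $X_t$, where $(X_t)_{t\ge0}$ is a finite irreducible Markov chain with transition matrix $\mathbf P$. This includes independent, identically distributed rounds. Let $c_S(x)$ be the total rate leaving $S$ in state $x$. For $p>0$, let $\varrho_S(p)$ be the spectral radius of
\[
\mathbf P\,\operatorname{diag}_x\bigl(2^{-p\,c_S(x)/(d|S|)}\bigr),
\qquad\text{and put}\quad E_p=-\log_2\max_S\varrho_S(p).
\]

\begin{theorem}\label{thm:moment}
Let Assumptions~\ref{ass:game} and~\ref{ass:ch} hold, with Markov rates as above. For every $p>0$, Algorithm~\ref{alg} satisfies
\[
\Ex[\err(t)^p]\le2^{-(E_p-o(1))t}.
\]
Conversely, for every $p>0$ and every distributed algorithm, some quadratic game in $\mathfrak G(\mu,L)$ has $\Ex[\err(t)^p]\ge2^{-(E_p+o(1))t}$.
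\end{theorem}

The proof is in Appendix~\ref{app:moment}.

\begin{remark}\rm
The exponents are asymptotic. The constant in \eqref{eq:path} depends on how continuous the Jacobian of $\Hb$ is at $\xb^\ast$, and it can be very large. Algorithm~\ref{alg} also needs growing memory and more computation than the algorithm of \cite{Ren}. Theorem~\ref{thm:lower} concerns the full $C^2$ class and makes no claim about smoother subclasses.
\end{remark}

\section{Examples}

\noindent{\bf Fixed graphs.} Let each agent broadcast $m$ bits per round on a connected undirected graph. Let $\partial S$ be the set of members of $S$ with a neighbor outside $S$. Then
\[
R=m\min_S\frac{|\partial S|}{|S|}\ge\frac m{n-1}.
\]
Hence $m=1$ suffices under the hypotheses of \cite{Ren}, with an exponent independent of $\mu$ and $L$.

\medskip\noindent{\bf Fast and slow switching.} Let $n\ge4$. In the graph $\mathrm G_j$, agent $j$ is adjacent only to agent $j+1$ modulo $n$, and the agents other than $j$ form a clique. Everyone broadcasts one bit per round, and the network sweeps repeatedly through $\mathrm G_1,\dots,\mathrm G_n$.

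Suppose first that each graph is held for one round. An agent $i\in S$ has a neighbor outside $S$ in $\mathrm G_j$ except possibly when $j=i$ or $\V\setminus S=\{j\}$. Taking $w=n$ gives $R\ge1-2/n$.

Suppose instead that each graph is held for $q$ rounds in the $q$th sweep. For fixed $w$, all but a vanishing fraction of the windows see a single graph, so $R=1/(n-1)$. Every channel has the same long-run average rate under both schedules. Table~\ref{tab} compares them.

\begin{table}[ht]
\centering
\caption{Two one-bit networks with the same average rates.}\label{tab}
\begin{tabular}{c||c|c}
Schedule & Optimal exponent & Asymptotic rounds per halving ($n=30$, $d=5$)\\\hline
Fast & at least $(1-2/n)/d$ & at most $5.4$\\
Slow & $1/((n-1)d)$ & $145$
\end{tabular}
\end{table}

\noindent{\bf Packet losses.} On a fixed connected graph, let each $m$-bit broadcast be lost, for all its receivers, independently with probability $\pi\in(0,1)$. The law of large numbers gives $R=(1-\pi)m\min_S|\partial S|/|S|$ almost surely. The optimal mean-square exponent is
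\[
E_2=\min_S\Bigl\{-|\partial S|\log_2\bigl(\pi+(1-\pi)4^{-m/(d|S|)}\bigr)\Bigr\}.
\]
As $m\to\infty$, the almost sure exponent grows without bound, while $E_2$ tends to $\log_2(1/\pi)$.

\section{Conclusion}

For the class $\mathfrak G(\mu,L)$ with $\mu<L$, over error-free channels with bounded and acknowledged rates, the optimal convergence exponent is the sustained cut rate divided by $d$. One deterministic algorithm attains it on every rate sequence, so knowledge of future rates does not improve the exponent. It remains to determine the exponent when agents broadcast without knowing who hears them, and to obtain good bounds on the transient.

\appendix
\section*{Appendices}

\section{Proofs of Lemmas~\ref{lem:code} and~\ref{lem:exchange}}\label{app:exchange}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
An exchange has at most $|\Ch|(n\kappa)^2$ nonvoid packets. Given the matrices, the lists are determined by the order in which these packets are launched and delivered. This order is a word of length at most $\ell=2|\Ch|(n\kappa)^2$ in the events ``launch on $e$'' and ``deliver on $e$''. Discarding late packets has no effect on the lists, because their receivers have already decoded. The number of words does not depend on $\F$.

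Choose all matrix entries independently and uniformly. Fix $u\ne0$ and a word in which launches and deliveries alternate on each channel. Execute it by (C1) and (C2), a launch being void if no row is left. Each nonvoid launch uses a fresh row. If its sender is $u$-informed, then, given the past, it is a $u$-failure with probability $1/|\F|$. So the probability of at least $f$ failures is at most $2^\ell|\F|^{-f}$.

At most $|\F|^{\kappa j}$ vectors $u$ have a given support of size $j$. Take $f=\kappa j+1$ and sum over vectors, supports and words. The failure bound is violated with probability $\Oc(1/|\F|)$. Some matrix is singular with probability $\Oc(1/|\F|)$ as well. The implied constants do not depend on $\F$, so a large enough field works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $t_q\le\infty$ be the time by which all agents have entered exchange $q$, with $t_0=t_1=0$. Split $(t_q,t_{q+1}]\cap(0,t]$ into two parts at the time when all agents have decoded exchange $q$. We attach a nonempty proper set $S$ to each round of each nonempty part.

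\emph{First part.} Some agent has not decoded at the start of the last round of this part. Choose $u\ne0$ orthogonal to all its coefficient vectors at that moment. Attach to each round the set of agents that are $u$-informed at its start. These sets are increasing and proper, and they contain $\operatorname{supp}(u)$.

\emph{Second part.} At the start of the last round of this part, some agent is still in exchange $q$ and does not know that a certain agent $i$ has decoded. Attach to each round the set of agents that, at its start, know this or have entered exchange $q+1$. These sets are increasing and proper, and they contain $i$.

Each part thus splits into fewer than $n$ intervals $I$, called stretches, with a constant set $S_I$. Call a packet \emph{interior} if it is delivered before the last round of the stretch in which it was launched. Consider an interior packet of a stretch $I$, on a channel leaving $S_I$.

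In a second part there is no such packet, since its delivery would enlarge $S_I$. In a first part it cannot be void. Otherwise all rows of the invertible matrix $\Theta_{e,j}$ would already have been delivered, and every receiver would be $u$-informed. Since the packet does not enlarge $S_I$, it is a $u$-failure. By Lemma~\ref{lem:code}, the weights $1/|S_I|$ of all such packets of exchange $q$ sum to at most $\kappa_q$, the value of $\kappa$ in that exchange.

At most one non-interior packet is launched per channel and stretch. Packets of exchange $q$ are launched in $(t_{q-1},t_{q+1}]$, so at most $4n|\Ch|$ of them are non-interior. Only packets of exchanges $q\le\nu+2$ have been launched by time $t$. Every channel has a packet in progress in every round. The rates over the lifetime of a packet of length $\lambda_q$ sum to at most $\lambda_q+\bar m$. Therefore
\begin{equation}\label{eq:stretch}
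\sum_I\frac{C_{S_I}(I)}{|S_I|}\le\sum_{q=1}^{\nu+2}(\lambda_q+\bar m)(\kappa_q+4n|\Ch|).
\end{equation}

A window $W$ inside a stretch $I$ has $\varphi(W)\le C_{S_I}(W)/|S_I|$. Any other window in $(0,t]$ contains the last round of a stretch and has $\varphi(W)\le|\Ch|\bar mw$. So $\Phi_w(t)$ exceeds the left side of \eqref{eq:stretch} by at most $2n(\nu+2)|\Ch|\bar mw$.

Finally, an exchange of size $B$ has packet length $\lambda\le B/\kappa+(n\kappa+1)b(\kappa)+n+2$. As $B\to\infty$, we have $\kappa\to\infty$ and $\kappa^2b(\kappa)\le B/\kappa$. Hence $(\lambda+\bar m)(\kappa+4n|\Ch|)\le B+\Oc(B/\kappa)$. This is at most $(1+\xi)B$ for all but finitely many $B$, which proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The sequence of exchanges depends only on the game. Hence no constant in this proof depends on the rate sequence.

\emph{Step 1: invariant and message sizes.} After initialization, after each numbered step of the algorithm, and throughout its step~3, we claim that
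\begin{equation}\label{eq:inv}
\|\Hb(\zb)\|_\infty\le r,\qquad\text{and consequently}\qquad\|\zb-\xb^\ast\|\le\sqrt N\,r/\mu .
\end{equation}
The tests enforce this everywhere except after step~1. The map $\xb\mapsto\xb-(\mu/L^2)\Hb(\xb)$ contracts by the factor $\gamma=(1-\mu^2/L^2)^{1/2}$, and $1-\gamma\ge\mu^2/(2L^2)$. Each rounding error has norm at most $\sqrt N\varepsilon r$. After $j$ gradient steps, therefore,
\[
\|\zb-\xb^\ast\|\le(\gamma^j+2\varepsilon)\sqrt N\,r/\mu,\qquad
\|\Hb(\zb)\|\le A(\gamma^j+2\varepsilon)r.
\]
The last bound is always at most $2Ar$, and at most $r/2$ for $j=n_0$. This proves \eqref{eq:inv}.

It follows that a message in step~1 has $\Oc(1)$ bits and a gradient message in step~3 has $dk+\Oc(1)$ bits. The entries in step~2 are bounded by $L$, so that message has $\Oc(k)$ bits.

\emph{Step 2: the precision tends to infinity.} Call a cycle successful if it increases $k$. Fix $k$, and let $\Jb^\ast=\nabla\Hb(\xb^\ast)$, whose least singular value is at least $\mu$. Since $\Hb$ is $C^1$, for all sufficiently small $r$,
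\[
\|\nabla\Hb(\xb)-\Jb^\ast\|\le\mu\varepsilon2^{-k}/\sqrt N
\quad\text{whenever}\quad\|\xb-\xb^\ast\|\le(1+3\sqrt N/\mu)r.
\]
Suppose this holds for the value of $r$ in step~2. Finite differencing and rounding each contribute at most $\mu\varepsilon2^{-k}$ to $\|\Jb-\Jb^\ast\|$. Thus $\|\Jb^{-1}\|\le2/\mu$. Every Newton step of the cycle has $\|\zb'-\zb\|\le2\sqrt Nr/\mu$, with the current $r$, and stays in the ball above. From
\[
\Hb(\zb')=\Hb(\zb)-\hat\Hb+\int_0^1\bigl(\nabla\Hb(\zb+\tau(\zb'-\zb))-\Jb\bigr)(\zb'-\zb)\,d\tau
\]
we obtain $\|\Hb(\zb')\|_\infty\le(1+6\sqrt N)\varepsilon2^{-k}r\le2^{-k}r$. So the cycle is successful.

Every cycle at least halves $r$. For each $K$, all sufficiently late cycles with $k\le K$ are therefore successful. The precision $k_c$ of cycle $c$ consequently tends to infinity.

\emph{Step 3: the overhead is negligible.} Let the first $c$ cycles divide $r$ by $2^{\Gamma_c}$, and let $\sum'$ denote a sum over the successful ones among them. Then $\Gamma_c\ge\sum'k_j^2$. The unsuccessful cycles with precision $k\ge2$ can be matched injectively to earlier successful cycles with precision $k-1$. Only finitely many cycles have precision $1$. Since $k_j\to\infty$,
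\begin{equation}\label{eq:small}
\sum_{j\le c}k_j\le\Oc(1)+3\sum\nolimits'k_j=o(\Gamma_c),
\qquad k_{c+1}^2=o(\Gamma_c).
\end{equation}
The second relation holds because every precision below $k_{c+1}$ has had a successful cycle, so that $\Gamma_c\ge\sum_{k<k_{c+1}}k^2$.

A cycle with precision $k$ and $j\le k$ accepted Newton steps adds $1+jk$ to $\Gamma$. It has $\Oc(k)$ exchanges, of total size at most $djk+\Oc(k)$. Suppose that all agents have completed exactly $c$ common cycles after round $t$. Lemma~\ref{lem:exchange} then involves only the initialization and the first $c+2$ cycles. With \eqref{eq:small}, it gives
\[
\Phi_w(t)\le(1+\xi)d\,\Gamma_c+\Oc\Bigl(1+\sum_{j\le c}k_j+k_{c+1}^2\Bigr)\le(1+2\xi)d\,\Gamma_c+\Oc(1).
\]
By \eqref{eq:inv}, $\err(t)=\Oc(2^{-\Gamma_c})$. Replacing $\xi$ by $\xi/2$ proves \eqref{eq:path}. Letting $\xi\to0$ and taking the supremum over $w$ gives the exponent $R/d$.\qed

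\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first bound how far the agents can follow a path in a randomly labeled tree. We then encode such paths in the digits of an NE.

\subsection{Following a Path in a Random Tree}

For an integer $s$, put $w=s^5$, $\mathcal A=\{0,\dots,2^s-1\}^d$ and $M=|\mathcal A|=2^{ds}$. The nodes of the tree are the finite words over $\mathcal A^n$. A \emph{table} $g_i$ assigns a label in $\mathcal A$ to every node. The \emph{true path} starts at the empty word $v_0$ and continues by
\[
v_l=v_{l-1}a_l,\qquad a_l=(a_{l,1},\dots,a_{l,n})=\bigl(g_1(v_{l-1}),\dots,g_n(v_{l-1})\bigr).
\]

\begin{lemma}\label{lem:depth}
There is $s_0$, depending only on $n,d,|\Ch|,\bar m$, such that the following holds for $s\ge s_0$ and every integer $J\ge1$. Put
\[
T=Jw,\qquad P=\lceil\Phi_w(T)/(ds)\rceil+Js^3.
\]
Let all labels be independent and uniform, and give $g_i$ only to agent $i$. After $T$ rounds of any deterministic protocol, any given agent $i$ guesses $(a_{1,i},\dots,a_{P,i})$ correctly with probability at most $s^{-2}$.
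\end{lemma}

\begin{proof}
Constants depend only on $n,d,|\Ch|,\bar m$. Take $s$ so large that $M\ge w^3\ge4$ and $\ln M\le w$.

Write $U$ for the uniform law on any collection of labels. Let $\D(X\mid Y)$ be the relative entropy, in nats, of the conditional law of $X$ with respect to $U$. It is a function of $Y$. We use the chain rule, Pinsker's inequality $\TV\le\sqrt{\D/2}$, and superadditivity: $\sum_j\D(X_j\mid Y)\le\D((X_j)_j\mid Y)$ for disjoint collections $X_j$.

An observer keeps a \emph{record} of all delivered bits. Between windows it may also \emph{descend}, that is, append the next letter of the true path to the record. Its decisions depend only on the record. Each entry is a function of one agent's table and the earlier entries. Hence the $n$ tables are independent given the record.

Let $G=(G_1,\dots,G_n)$ be the restriction of the tables to the subtree at the observer's current node. Put
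\[
\Delta=\D(G\mid\text{record})=\sum_i\Delta_i,\qquad\Delta_i=\D(G_i\mid\text{record}).
\]
This is finite, because every record that occurs has positive probability. Call the record \emph{clean} if $\Delta\le w^{-2}$. The empty record is clean. In Steps~1 and~2 we condition on the current record and name nodes relative to the current node. We write $G^v$ for the restriction of $G$ to the subtree at $v$.

\medskip\emph{Step 1: cleaning a record.} Let one descent reveal $a=(a_1,\dots,a_n)$ and change $\Delta$ to $\Delta'$. The labels $a_{-i}$ of the other agents are independent of $G_i$. The chain rule and superadditivity give
\[
\Ex\Delta_i'=\Ex\sum_y\Pr(a_{-i}=y)\,\D\bigl(G_i^{(a_i,y)}\mid a_i\bigr)
\le\max_y\Pr(a_{-i}=y)\,\bigl(\Delta_i-\D(a_i)\bigr).
\]
If $\sum_i\D(a_i)\ge1/8$, then $\Ex\Delta'\le\Delta-1/8$. Otherwise, by Pinsker's inequality, every value of every $a_j$ has probability at most $1/M+1/4\le1/2$, and so $\Ex\Delta'\le\Delta/2$.

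The function $\Psi(x)=8x+4\ln(1+w^2x)$ is nonnegative, increasing and concave. In both cases $\Ex\Psi(\Delta')\le\Psi(\Delta)-1$ whenever $\Delta>w^{-2}$, because $4\ln(4/3)>1$. The expected number of descents needed to reach a clean record is therefore at most $\Psi(\Delta)$.

\medskip\emph{Step 2: one window.} Start a window $W$ with a clean record, and put $h=\lceil\varphi(W)/(ds)\rceil+1$. The observer records the bits $\Pi$ delivered in $W$ and descends $h+1$ times. Let $Y$ be these new entries, $G'$ the tables on the new subtree, and $\Delta'=\D(G'\mid Y)$. We claim that
\begin{equation}\label{eq:window}
\Ex\Delta'=\Oc(1).
\end{equation}

Each $g_i$ can be generated from $G_i$ and an independent private seed. Thus $(Y,G')$ is a function of $G$ and the seeds. Let $\mathsf P$ be its actual law, and let $\bar{\mathsf P}$ be its law when $G$ is exactly uniform. By data processing, the relative entropy of $\mathsf P$ with respect to $\bar{\mathsf P}$ is at most $w^{-2}$. Their total variation distance is at most $1/w$.

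Consider uniform $G$ and fixed seeds. Let $S$ attain $\varphi(W)$, and put $O=\V\setminus S$. The string $\Pi$ has at most $B=|\Ch|\bar mw$ bits. Let $\alpha$ be its $C_S(W)$ bits on channels leaving $S$. For each fixed string $\alpha$, feeding it to the agents in $O$ determines the bits $\beta_\alpha(G_O)$ that they deliver in $W$.

Let $G^{<h}$ be all labels at depths less than $h$. They determine the true node $v$ at depth $h$. Given $Z=(\Pi,G^{<h})$, the collections $G_S$ and $G_O$ are independent. Moreover, $G_O$ is conditioned only on $G_O^{<h}$ and on the value of $\beta_\alpha$. A fixed node $y$ of depth $h$ can be the true node only if $G_S$ agrees with it along its path. That event has probability $M^{-|S|h}$ and is independent of $G_O$. Summing over all possible $\alpha$ and $y$ gives
\begin{equation}\label{eq:outside}
\Ex\,\D(G_O^v\mid Z)
\le M^{-|S|h}\sum_\alpha\sum_y\Ex\,\D\bigl(G_O^y\mid G_O^{<h},\beta_\alpha\bigr)
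\le M^{-|S|h}\,2^{C_S(W)}B\le\frac BM .
\end{equation}
The middle inequality uses superadditivity and the fact that $\beta_\alpha$ has at most $B$ bits. The last uses $C_S(W)=|S|\varphi(W)$ and the choice of $h$.

Replace $G_O^v$ by fresh uniform tables. By \eqref{eq:outside}, this changes the law of $(Z,G^v)$ by at most $\sqrt{B/M}$ in total variation. Let $a=(a_S,a_O)$ be the labels at $v$ after the replacement. Now $a_O$ and $G_O^{va}$ are uniform, independent of each other, and independent of $(Z,G_S)$. The calculation of Step~1 gives
\[
\Ex\,\D(G_S^{va}\mid Z,a)\le M^{-|O|}\,\Ex\,\D(G_S^v\mid Z)\le B/M.
\]
Here $\Ex\,\D(G_S^v\mid Z)\le B$, because $G_S^v$ is uniform given $G^{<h}$ and $\Pi$ has at most $B$ bits.

Apply Pinsker's inequality again, forget the entries of $(Z,a)$ that are not in $Y$, and average over the seeds. This shows that $\bar{\mathsf P}$ is within $2\sqrt{B/M}$ of $\mathsf Q\otimes U$ for some law $\mathsf Q$ of $Y$. If $\mathsf P_Y$ is the actual law of $Y$, it follows that
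\begin{equation}\label{eq:tv}
\theta:=\TV(\mathsf P,\mathsf P_Y\otimes U)\le2\bigl(2\sqrt{B/M}+1/w\bigr)=\Oc(1/w).
\end{equation}

It remains to convert \eqref{eq:tv} into an entropy bound. The variable $Y$ takes at most $e^K$ values, where $K=B+n(h+1)\ln M=\Oc(w)$. Let $\Lambda=d\mathsf P/d(\mathsf P_Y\otimes U)$, so that $\Ex\Delta'=\Ex\ln\Lambda$. Under $\bar{\mathsf P}$ the marginal law of $G'$ is $U$. Hence $\Lambda\le(d\mathsf P/d\bar{\mathsf P})/\mathsf P_Y(Y)$, and
\[
\ln\Lambda\le\ln2+K\mathbf 1\{\Lambda>2\}
+\Bigl(\ln\frac{d\mathsf P}{d\bar{\mathsf P}}\Bigr)_+
+\Bigl(\ln\frac1{\mathsf P_Y(Y)}-K\Bigr)_+ .
\]
Take expectations under $\mathsf P$. The second term contributes at most $2K\theta=\Oc(1)$. The third contributes at most $w^{-2}+1/e$, since $x\ln x\ge-1/e$. The fourth exceeds any $x\ge0$ with probability at most $e^{-x}$, so it contributes at most $1$. This proves \eqref{eq:window}.

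\medskip\emph{Step 3: all windows.} After each window, the observer makes the $h+1\le\varphi(W)/(ds)+3$ descents of Step~2. It then descends until the record is clean. By Step~1, \eqref{eq:window} and Jensen's inequality, the expected total number of cleaning descents is $\Oc(J\ln s)$. By Markov's inequality, the final depth $l$ satisfies $l+2\le P$ except with probability $\Oc(s^{-3}\ln s)$.

Condition on a final record with $l+2\le P$. Agent $i$'s guess of $a_{l+2,i}$ is now a function of $g_i$. Consider the $M^{n-1}$ children of $v_l$ that agree with its label $a_{l+1,i}$. Let $\chi$ be the largest fraction of them to which $g_i$ assigns the same label. The vector $a_{l+1,-i}$ is independent of $g_i$ and is within $1/w$ of uniform. So the guess is right with probability at most $\Ex\chi+1/w$.

The number $\chi^2$ is at most the probability that two independently chosen such children have equal labels. For uniform tables this probability has mean at most $2/M$. Since the record is clean, $\Ex\chi\le\sqrt{2/M}+1/w$. The total probability of a correct guess is at most $\Oc(s^{-3}\ln s)+\sqrt{2/M}+2/w$, which is below $s^{-2}$ for large $s$.
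\end{proof}

\subsection{Encoding the Paths in a Game}

\emph{Stages.} Take $s_0\ge8$ large. We build one tree in stages $s=s_0,s_0+1,\dots$. Stage $s$ has $P_s$ levels, with labels in $\{0,\dots,2^s-1\}^d$. Set $\rho_0=1$, and set $\rho_l=\rho_{l-1}/(s2^s)$ if level $l$ belongs to stage $s$. Let $l_s$ be the last level of stage $s$, with $l_{s_0-1}=0$.

For $w=s^5$, the definition of $R$ gives $\liminf_t\Phi_w(t)/t\le R$. We can therefore choose, recursively, a positive multiple $T_s$ of $w$ such that
\[
\Phi_w(T_s)\le(R+1/s)T_s,\qquad T_s\ge s\log_2(1/\rho_{l_{s-1}}).
\]
Let $P_s$ be the number $P$ of Lemma~\ref{lem:depth} for $T=T_s$. Then, as $s\to\infty$,
\begin{equation}\label{eq:scale}
\log_2\frac1{\rho_{l_s}}
\le\frac{T_s}s+\Bigl(\frac{(R+1/s)T_s}{ds}+1+\frac{T_s}{s^2}\Bigr)(s+\log_2s)
=\Bigl(\frac Rd+o(1)\Bigr)T_s .
\end{equation}

Each stage has its own independent uniform tables. If the next level below a node $v$ belongs to stage $s$, define $g_i(v)$ by applying agent $i$'s table for stage $s$ to the part of $v$ in that stage. The true path $(a_l)$ is then the concatenation of the first $P_s$ letters of the true paths of the stages.

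\medskip\emph{Costs.} Fix a smooth function $\psi:\R^N\to\R$ that equals $1$ on $\{\|\xb\|_\infty\le1/4\}$ and vanishes outside $\{\|\xb\|_\infty\le1/3\}$. For a node $v=y_1\cdots y_l$, put $\cb_v=\sum_{j\le l}\rho_jy_j\in\R^N$ and
\[
F_{i,v}(\xb)=\rho_{l+1}\,\psi\Bigl(\frac{\xb-\cb_v}{\rho_l}\Bigr)\,g_i(v)^\top(\xb_i-\cb_{v,i}),
\qquad
f_i(\xb)=\frac{\mu+L}2\Bigl(\frac12\|\xb_i\|^2-\sum_vF_{i,v}(\xb)\Bigr).
\]
The cost $f_i$ depends only on the tables of agent $i$.

The function $F_{i,v}$ is supported in the \emph{cube} $\|\xb-\cb_v\|_\infty\le\rho_l/3$ and is affine on the \emph{core} $\|\xb-\cb_v\|_\infty\le\rho_l/4$. Let level $l+1$ belong to stage $s$. The cubes of the children of $v$ are disjoint and lie within maximum-norm distance $2^s\rho_{l+1}=\rho_l/s$ of $\cb_v$. They are thus inside the interior of the core. Consequently, the Hessians of the functions $F_{i,v}$ for distinct nodes $v$ have disjoint supports.

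The derivatives of $F_{i,v}$ of order $j\le2$ are $\Oc(\rho_l^{2-j}/s)$, with constants depending only on $n$, $d$ and $\psi$. Summed level by level, the series and its first derivatives converge uniformly because $\sum_l\rho_l<\infty$. The Hessians converge uniformly because their supports are disjoint and $1/s\to0$. Thus $f_i$ is $C^2$, and
\[
\Bigl\|\nabla\Hb(\xb)-\frac{\mu+L}2\mathbf I\Bigr\|=(\mu+L)\,\Oc(1/s_0)\le\frac{L-\mu}2
\]
for large $s_0$. The game belongs to $\mathfrak G(\mu,L)$ for every choice of tables.

\medskip\emph{The equilibrium.} Put $\xb^\ast=\sum_l\rho_la_l$. Since $\rho_j\|a_j\|_\infty\le(\rho_{j-1}-\rho_j)/8$, we have
\begin{equation}\label{eq:tail}
\|\xb^\ast-\cb_{v_l}\|_\infty\le\rho_l/8\qquad\text{for all }l.
\end{equation}
So $\xb^\ast$ lies in the interior of the core of every true node, and in no other cube. Hence
\[
\Hb_i(\xb^\ast)=\frac{\mu+L}2\Bigl(\xb_i^\ast-\sum_{l\ge0}\rho_{l+1}g_i(v_l)\Bigr)=\mathbf 0,
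\]
and $\xb^\ast$ is the NE.

\medskip\emph{Conclusion.} Suppose that $\|\xb_i(T_s)-\xb_i^\ast\|<\rho_{l_s}/4$. By \eqref{eq:tail}, the integer vector nearest to $\xb_i(T_s)/\rho_{l_s}$ is $\sum_{l\le l_s}(\rho_l/\rho_{l_s})a_{l,i}$. Its mixed-radix digits reveal all of agent $i$'s labels along the true path in stage $s$.

Condition on the algorithm's seed and on the tables of all other stages. The algorithm becomes a deterministic protocol on the tables of stage $s$. By Lemma~\ref{lem:depth}, the event above has probability at most $s^{-2}$. The Borel--Cantelli lemma shows that, almost surely,
\[
\|\xb_i(T_s)-\xb_i^\ast\|\ge\rho_{l_s}/4\qquad\text{for all $i$ and all large }s.
\]
By Fubini's theorem, there is a fixed choice of tables for which this holds for almost every seed. Together with \eqref{eq:scale}, this proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:moment}}\label{app:moment}

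For an interval $I=(\tau,\tau+w]$, the quantity $\Ex[2^{-pC_S(I)/(d|S|)}\mid X_\tau=x]$ is a row sum of the $w$th power of the matrix defining $\varrho_S(p)$. This matrix has a positive Perron eigenvector. Hence there is $K\ge1$, independent of $\tau,w,x,S$, with
\begin{equation}\label{eq:perron}
K^{-1}\varrho_S(p)^w\le\Ex\bigl[2^{-pC_S(I)/(d|S|)}\mid X_\tau=x\bigr]\le K\varrho_S(p)^w.
\end{equation}

\emph{Upper bound.} Put $p'=(1-\xi)p$. We have $2^{-p'\varphi(W)/d}\le\sum_S2^{-p'C_S(W)/(d|S|)}$. Use \eqref{eq:path}, the Markov property, and \eqref{eq:perron} with $p'$ in place of $p$. This gives
\[
\Ex[\err(t)^p]\le C^p\bigl(2^nK\,2^{-wE_{p'}}\bigr)^{\lfloor t/w\rfloor}.
\]
Take logarithms, divide by $t$, and let $t\to\infty$, then $w\to\infty$, then $\xi\to0$. The claim follows from the continuity of the spectral radius.

\emph{Lower bound.} Let $S$ maximize $\varrho_S(p)$, and fix $j\notin S$. Consider the costs $f_i=\frac\mu2\|\xb_i-\vartheta_i\|^2$, whose NE is $\vartheta$, with $\vartheta$ uniform on $[0,1]^N$. Put $\delta_t=2^{-C_S((0,t])/(d|S|)}$.

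Given the rates, the seed and $\vartheta_{\V\setminus S}$, the estimate $\xb^j(t)$ takes at most $2^{C_S((0,t])}$ values. By comparing volumes in the coordinates of $S$, the event
\[
\mathcal E_t=\bigl\{\|\xb^j(t)-\vartheta\|_\infty<\delta_t/(2t^2)\bigr\}
\]
has conditional probability at most $t^{-2}$.

Let $\mathsf Q_t$ be the law of the rates and the seed, reweighted by the density $\delta_t^p/\Ex\delta_t^p$. Then $\int\sum_t\mathsf Q_t(\mathcal E_t)\,d\vartheta<\infty$. So there is a fixed $\vartheta$ with $\mathsf Q_t(\mathcal E_t)\to0$. For this game, \eqref{eq:perron} gives
\[
\Ex[\err(t)^p]\ge(2t^2)^{-p}\bigl(1-\mathsf Q_t(\mathcal E_t)\bigr)\Ex\delta_t^p=2^{-(E_p+o(1))t}.
\]
This completes the proof.\qed

\begin{thebibliography}{99}\small
\bibitem{GP} D. Gadjov and L. Pavel, ``A passivity-based approach to Nash equilibrium seeking over networks,'' \emph{IEEE Trans. Automatic Control}, 2019.
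\bibitem{BG} M. Bianchi and S. Grammatico, ``Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate,'' \emph{IEEE Control Systems Letters}, 2021.
\bibitem{FH} Z. Feng and G. Hu, ``Attack-resilient distributed algorithms for exponential Nash equilibrium seeking,'' arXiv:2009.10666, 2020.
\bibitem{NNA} E. Nekouei, G. N. Nair and T. Alpcan, ``Performance analysis of gradient-based Nash seeking algorithms under quantization,'' \emph{IEEE Trans. Automatic Control}, 2016.
\bibitem{CWY} X. Chen, Y. Wu, X. Yi, M. Huang and L. Shi, ``Linear convergent distributed Nash equilibrium seeking with compression,'' arXiv:2211.07849, 2022.
\bibitem{CML} Z. Chen, J. Ma, S. Liang and L. Li, ``Distributed Nash equilibrium seeking under quantization communication,'' arXiv:2106.16002, 2021.
\bibitem{Ren} Z. Ren, C. Jiang, L. Wang, Y. Liu and K. Ding, ``Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels,'' arXiv:2608.12022, 2026.
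\bibitem{ADA} F. Alimisis, P. Davies and D. Alistarh, ``Communication-efficient distributed optimization with quantized preconditioners,'' arXiv:2102.07214, 2021.
\bibitem{TL} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{Journal of Complexity}, 1987.
\bibitem{LKH} C.-Y. Lin, V. Kostina and B. Hassibi, ``Differentially quantized gradient methods,'' arXiv:2002.02508, 2020.
\bibitem{ACLY} R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Information Theory}, 2000.
\bibitem{Ho} T. Ho, M. M\'edard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, ``A random linear network coding approach to multicast,'' \emph{IEEE Trans. Information Theory}, 2006.
\bibitem{HKM} B. Haeupler, M. Kim and M. M\'edard, ``Optimality of network coding with buffers,'' \emph{IEEE Information Theory Workshop}, 2011.
\bibitem{Hae} B. Haeupler, ``Analyzing network coding gossip made easy,'' \emph{Proc. STOC}, 2011.
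\bibitem{HK} B. Haeupler and D. Karger, ``Faster information dissemination in dynamic networks via network coding,'' \emph{Proc. PODC}, 2011.
\bibitem{NW} N. Nisan and A. Wigderson, ``Rounds in communication complexity revisited,'' \emph{SIAM Journal on Computing}, 1993.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{HS} W. M. Hoza and L. J. Schulman, ``The adversarial noise threshold for distributed protocols,'' arXiv:1412.8097, 2014.
\bibitem{MFDN} P. Minero, M. Franceschetti, S. Dey and G. N. Nair, ``Data rate theorem for stabilization over time-varying feedback channels,'' \emph{IEEE Trans. Automatic Control}, 2009.
\bibitem{MCF} P. Minero, L. Coviello and M. Franceschetti, ``Stabilization over Markov feedback channels: the general case,'' \emph{IEEE Trans. Automatic Control}, 2013.
\end{thebibliography}

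\end{document}
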